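# How Many Clusters KLFCM Can Hold—Stable Fixed Points for Fuzzifiers above Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** KLFCM is a fuzzy clustering algorithm that fits a weight, a center and a full covariance matrix to each cluster. It reduces to the EM algorithm when its fuzzifier $\lambda$ equals 2. A nonsingular covariance matrix in $\mathbb R^s$ takes $s+1$ points, which suggests that $n$ points can support at most $n/(s+1)$ clusters. We ask for the largest number of clusters at a stable fixed point, over all data sets of $n$ points. The expected count holds for $\lambda\le2$ and fails for every larger fuzzifier. For $s\ge2$, all $n\ge n_0(s)$ and every $\lambda>2$, we prove that the answer is exactly $n$. We also find the order of the sample size at which the expected count breaks down. For fixed $\lambda>4$ and $s\ge2$, the answer has order $n/s$ when $s<n\le s^2/(4\lambda)$ and order $n$ when $n\ge17s^2$. For fixed $2<\lambda\le4$, the same holds up to factors of order $\log s$. The extremal data sets are specially constructed, but their stable fixed points survive small perturbations of the data.

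**Keywords:** KLFCM clustering algorithm; Jacobian matrix; stable fixed point; number of clusters

**MSC:** 68T10; 62H30

## 1. Introduction

Fuzzy clustering lets each data point divide its membership among several clusters. Ichihashi, Miyagishi and Honda [1] regularized these memberships by Kullback–Leibler information and obtained the KLFCM algorithm. For $\lambda=2$ it is EM for Gaussian mixtures. For other values it is a close relative of deterministic annealing EM [2].

Stability analysis of such algorithms has concentrated on when clusters merge. Rose, Gurewitz and Fox [3] found the critical temperature for a fixed covariance, and recent collapse thresholds for related models appear in [4,5]. Yu, Chaomurilige and Yang [6] treated EM with free covariances. Chaomurilige [7] computed the Jacobian matrix of KLFCM and expressed its spectral radius at the coincident solution through the third and fourth moments of the data.

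The algorithm in [7] accepts any number of clusters $2\le c\le n$. We ask how much of this range can be used: **how many clusters can a stable fixed point of KLFCM have on $n$ points?**

The closest result we know is Lindsay's theorem [8] that a nonparametric maximum likelihood mixture needs at most $n$ components. With a small fixed covariance, one component per point attains this bound. With free covariances, such components become singular. Day [9] observed that a few nearly coplanar points can produce a spurious likelihood maximum, and Améndola, Drton and Sturmfels [10] constructed samples with arbitrarily many two-component critical points. These results do not say how many clusters can be stable at the same time.

Write $C(n,s,\lambda)$ for the maximum in question. Our contributions are as follows.

- For $s\ge2$, $n\ge n_0(s)$ and every $\lambda>2$, we prove that $C(n,s,\lambda)=n$ (Theorem 2). This is the main result.
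- For every $\lambda>0$, we prove that $c$ stable clusters require $n\ge c(s+1-\sqrt{\lambda n})$. Hence $C=O(n/s)$ when $n\le s^2/(4\lambda)$ (Theorem 1).
- For $s\ge2$, $\lambda>4$ and $n\ge17s^2$, we prove that $C\ge n/165$. For $2<\lambda\le4$, we lose a factor $O((\lambda-2)^{-2}\log s)$ in both bounds (Theorem 3).

For comparison, we also verify the familiar rule of $s+1$ points per cluster when $\lambda\le2$. It shows that the range of $\lambda$ in the main result cannot be enlarged.

Section 2 recalls the algorithm, Section 3 contains the analysis, and Section 4 gives examples. Sections 5 and 6 discuss the results and what remains open.

## 2. The KLFCM Clustering Algorithm

Let $x_1,\dots,x_n\in\mathbb R^s$ be a data set not contained in a hyperplane, and let $\lambda>0$. For a prototype $p=(v,F)$ with $F$ positive definite, put

$$g_p(x)=(\det F)^{-1/\lambda}\exp\Big[-\tfrac1\lambda(x-v)^TF^{-1}(x-v)\Big].$$

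Let $U=[u_{ik}]_{c\times n}$ have positive entries and column sums one. The map $G$ computes the parameters $P=(a_i,p_i)_{i\le c}$ from $U$:

$$a_i=\sum_ku_{ik},\qquad v_i=\frac1{a_i}\sum_ku_{ik}x_k,\qquad F_i=\frac1{a_i}\sum_ku_{ik}(x_k-v_i)(x_k-v_i)^T. \tag{1}$$

The mixing proportions are $a_i/n$. The map $H$ computes memberships from $P$:

$$u_{ik}=\frac{a_ig_{p_i}(x_k)}{Z_k},\qquad Z_k=\sum_ia_ig_{p_i}(x_k). \tag{2}$$

KLFCM iterates $\theta=H\circ G$. A fixed point is *stable* if it attracts a neighborhood. This holds whenever the Jacobian matrix of $\theta$ at that point has spectral radius less than one.

For $n\ge s+1$, let $C(n,s,\lambda)$ be the largest $c$ for which some data set has a stable fixed point. Our upper bounds assume only attraction, while our constructions give spectral radius less than one.

Allow the masses $a_i$ to be arbitrary positive numbers, and define

$$L(P)=\sum_k\log Z_k-\sum_ia_i. \tag{3}$$

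A *nondegenerate maximum* is a critical point with negative definite Hessian. The following facts are standard for EM [11].

**Lemma 1.** *The fixed points of $\theta$ correspond under $G$ and $H$ to the critical points of $L$. A stable fixed point gives a strict local maximum of $L$. A nondegenerate maximum of $L$ gives a fixed point with spectral radius less than one.*

**Proof.** Set

$$J(U,P)=\sum_{i,k}u_{ik}\log\frac{u_{ik}}{a_ig_{p_i}(x_k)}+\sum_ia_i.$$

The Hessian block $J_{UU}$ is positive definite, and so is $J_{PP}$ in the coordinates $(a_i,F_i^{-1}v_i,F_i^{-1})$. The unique partial minimizers are $H(P)$ and $G(U)$, and $J(H(P),P)=-L(P)$. Hence $\nabla L(P)=0$ exactly when $GH(P)=P$, and otherwise $L(GH(P))>L(P)$.

If $H(P^*)$ is stable, the iterates of each nearby $P\ne P^*$ converge to $P^*$. Therefore $L(P)<L(P^*)$.

At a fixed point, $H'=-J_{UU}^{-1}J_{UP}$ and $G'=-J_{PP}^{-1}J_{PU}$. The nonzero eigenvalues of $\theta'$ are thus those of

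$$J_{PP}^{-1}J_{PU}J_{UU}^{-1}J_{UP}=I+J_{PP}^{-1}L''.$$

They are nonnegative, and they are less than one if $L''$ is negative definite. □

## 3. Analysis of the Number of Stable Clusters

### 3.1. Firm Clusters

It is useful to let each cluster see the data in its own coordinates. A *system* consists of a finite set $V$, blocks $B_1,\dots,B_c$ covering $V$, and points $y_{ik}\in\mathbb R^s$ for $k\in B_i$. For $k\notin B_i$, set $y_{ik}=\infty$, with $g_p(\infty)=0$. Define $L$ by (3), using $Z_k=\sum_ia_ig_{p_i}(y_{ik})$. A data set is the special case $y_{ik}=x_k$.

Fix $P$, and hold the numbers $Z_k$ fixed. Define

$$D_i(p)=\sum_k\frac{g_p(y_{ik})}{Z_k},\qquad q_{ik}=\frac{g_{p_i}(y_{ik})}{Z_k}.$$

The function $D_i$ is the analogue of Lindsay's gradient function [8]. We call $q_i=(q_{ik})_k$ the *profile* of cluster $i$.

The point $P$ is critical exactly when $D_i(p_i)=1$ and $\nabla D_i(p_i)=0$ for all $i$. Equivalently, each $q_i$ is a probability vector that gives the points $y_{ik}$ mean $v_i$ and covariance $F_i$. Differentiating (3) twice at such a point gives

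$$L''[\dot P]=\sum_ia_iD_i''[\dot p_i]-\sum_k\big(\dot Z_k/Z_k\big)^2. \tag{4}$$

Put $z_{ik}=F_i^{-1/2}(y_{ik}-v_i)$ and

$$\Phi(z)=(\sqrt2\,z,\;zz^T-I),\qquad S_i=\sum_{k\in B_i}q_{ik}\,\Phi(z_{ik})\Phi(z_{ik})^T.$$

The operator $S_i$ acts on pairs $\omega=(b,M)$, where $b\in\mathbb R^s$ and $M$ is symmetric, with $|\omega|^2=|b|^2+\operatorname{tr}M^2$. At the coincident solution, $S_i/\lambda$ is the nontrivial block of the matrix in Equation (19) of [7].

**Lemma 2.** *At a critical point, $D_i''=4\lambda^{-2}(S_i-\lambda I)$ in suitable local coordinates $\omega=(b,M)$. Variations of $v_i$ alone correspond to $M=0$.*

**Proof.** Parametrize the Gaussian laws near $N(v_i,F_i)$ by the density ratios $e^{\langle\omega,\Phi(z)\rangle-\Lambda(\omega)}$. Under the standard Gaussian law, $\Phi$ has mean zero and covariance $2I$, so $\Lambda(\omega)=|\omega|^2+O(|\omega|^3)$. In these coordinates,

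$$D_i=\sum_kq_{ik}\exp\Big\{\tfrac2\lambda\big(\langle\omega,\Phi(z_{ik})\rangle-\Lambda(\omega)\big)\Big\}.$$

Expand to second order, using $\sum_kq_{ik}\Phi(z_{ik})=0$. □

Call cluster $i$ *firm* if the operator norm satisfies $\|S_i\|<\lambda$. Call a critical point *rigid* if all its clusters are firm and their profiles are linearly independent.

A rigid critical point is a nondegenerate maximum. Indeed, (4) is then nonpositive, and equality forces first $\dot p_i=0$ for all $i$ and then $\sum_i\dot a_iq_i=0$.

### 3.2. Upper Bounds

**Theorem 1.** *Consider a stable fixed point with $c$ clusters on $n$ points in $\mathbb R^s$. Its profiles are linearly independent, so its clusters are distinct and $c\le n$. Moreover,*

$$c\,\big(s+1-\sqrt{\lambda n}\big)\le n. \tag{5}$$

**Proof.** Suppose $\sum_i\dot a_iq_i=0$. Summing the coordinates gives $\sum_i\dot a_i=0$. Thus $L$ is constant in the direction $\dot a$, and Lemma 1 gives $\dot a=0$.

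Let $\nu_i$ be the number of eigenvalues of $S_i$ greater than $\lambda$. Consider variations with arbitrary $\dot a$ and with each $\dot p_i$ in the span of the corresponding eigenvectors. If such a variation has $\dot Z=0$, then (4) and $L''\le0$ force all $\dot p_i=0$, and hence $\dot a=0$. So $\dot P\mapsto\dot Z$ is injective on these variations, and

$$\sum_i(1+\nu_i)\le n. \tag{6}$$

It remains to show that $1+\nu_i\ge s+1-\sqrt{\lambda n}$. Drop the index $i$ and put $\tilde z_k=(1,z_k)$, so that $\sum_kq_k\tilde z_k\tilde z_k^T=I_{s+1}$. Identify $\Phi(z_k)$ isometrically with $\tilde z_k\tilde z_k^T-I_{s+1}$.

Let $W$ be spanned by $I_{s+1}$ and the $\nu$ leading eigenvectors of $S$. Choose an orthonormal basis $A_1,\dots,A_r$ of $W$, where $r\le1+\nu$, and set

$$\rho_k=|\tilde z_k|^{-4}\sum_j(\tilde z_k^TA_j\tilde z_k)^2\in[0,1].$$

The operator $S$ has rank at most $n$, and its remaining eigenvalues are at most $\lambda$. Therefore

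$$\sum_kq_k|\tilde z_k|^4(1-\rho_k)=\sum_kq_k\operatorname{dist}(\tilde z_k\tilde z_k^T,W)^2\le\lambda n.$$

By Cauchy–Schwarz, $|\tilde z_k|^2\rho_k\le\sum_j|A_j\tilde z_k|^2$, and the right side has $q$-mean $r$. A second application gives

$$s+1-r\le\sum_kq_k|\tilde z_k|^2(1-\rho_k)\le\sqrt{\lambda n}.$$

Together with (6), this proves (5). □

**Remark 1.** If $\lambda\le2$, a stable fixed point satisfies $c(s+1)\le n$.

To see this, first take $\lambda<2$ and any local maximum of $L$. Variations of the masses and centers give $\dot Z_k/Z_k=\sum_iq_{ik}\ell_i(x_k)$, where the $\ell_i$ are arbitrary affine functions. If $c(s+1)>n$, some nonzero choice gives $\dot Z=0$. If all these $\ell_i$ are constant, multiply them by the first coordinate function. We may therefore assume that some center moves. Since $\omega^TS_i\omega=2|\omega|^2$ when $M=0$, Lemma 2 makes (4) positive, a contradiction.

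For $\lambda=2$, a strict local maximum of $L$ leaves a nearby local maximum when $\lambda$ is slightly decreased, so the same bound holds.

### 3.3. Two Tools for Constructing Fixed Points

Call a system a *limit of data sets* if there are points $x_k^R$ and invertible affine maps $T_i^R$ with the following properties. The number $|\det T_i^R|$ does not depend on $i$, and for all $i,k$,

$$T_i^Rx_k^R\longrightarrow y_{ik}\quad\text{in }\mathbb R^s\cup\{\infty\}\text{ as }R\to\infty.$$

**Lemma 3.** *If a limit of data sets has a nondegenerate maximum, then so does the data set $(x_k^R)$ for all large $R$. The masses and profiles converge to those of the limit, and rigidity is preserved.*

**Proof.** Let $Tp$ denote the affine image of a prototype. Then $g_p(x)=|\det T|^{2/\lambda}g_{Tp}(Tx)$. After reparametrization, the function $L$ of the data set therefore differs by a constant from that of the system $(T_i^Rx_k^R)$.

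As $|y|\to\infty$, the function $g_p(y)$ and its derivatives in $p$ tend to zero, locally uniformly in $p$. The reparametrized functions thus converge in $C^2$ on compact sets. A nondegenerate maximum persists under this convergence, and the profiles and Hessians $D_i''$ converge with it. □

In particular, nondegenerate maxima survive small perturbations of the data. They also combine when several data sets are translated far apart, with the numbers of points and clusters adding. A single cluster on any affinely spanning set is a nondegenerate maximum, since then $L=-J$. Hence, for every $\lambda>0$,

$$C(n,s,\lambda)\ge\lfloor n/(s+1)\rfloor. \tag{7}$$

The second tool adds clusters without adding points.

**Lemma 4.** *Let a system on $V$ have a rigid critical point $P^0$, with normalizers $Z_k^0$. Consider $m$ new blocks whose points $y_{jk}(\tau)$ depend smoothly on $\tau\in\mathbb R^m$, and put*

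$$D_j^0(p,\tau)=\sum_kg_p(y_{jk}(\tau))/Z_k^0.$$

*Assume that:*

1. *$D_j^0(\cdot,0)$ has a nondegenerate maximum $p_j^0$ with value 1;*
2. *the matrix $[\partial_{\tau_l}D_j^0(p_j^0,0)]_{j,l}$ is invertible;*
3. *the old profiles and the vectors $\big(g_{p_j^0}(y_{jk}(0))/Z_k^0\big)_k$ are linearly independent.*

*Then, for suitable arbitrarily small $\tau$, the enlarged system has a rigid critical point whose profiles are arbitrarily close to the vectors in condition 3.*

**Proof.** Give every new cluster mass $\delta$, and let $P$ denote the old parameters. In the enlarged system, consider the equations

$$\nabla_PL=0,\qquad D_j(p_j)=1,\qquad\nabla D_j(p_j)=0\qquad(j=1,\dots,m)$$

in the unknowns $P,\tau,(p_j)$. They are smooth near $\delta=0$, where $(P^0,0,(p_j^0))$ is a solution.

At $\delta=0$, the first group depends only on $P$. At this solution, the second group has zero derivative in the $p_j$. The derivative of the equations is therefore block triangular. Its diagonal blocks are invertible by rigidity, condition 2 and condition 1, respectively.

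The implicit function theorem gives a solution for small $\delta>0$, and this is a critical point of the enlarged system. Negative definiteness of all the Hessians $D''$ and independence of the profiles persist by continuity. □

Our building blocks will be *models*. A model is a finite, affinely spanning list $Q$ of points, all at the same Mahalanobis distance from their mean, whose uniform distribution has $\|S\|<\lambda$. Invertible affine images of models are models.

If $p_Q$ consists of the mean and covariance of a model, then $g_{p_Q}$ is constant on $Q$. By Lemma 2 with $c=1$, the prototype $p_Q$ is a nondegenerate maximum of $\sum_{y\in Q}g_p(y)$.

Two kinds of set are models for every $\lambda>2$.

- For the cube $\{\pm1\}^s$, we have $\omega^TS\omega=2|b|^2+2\sum_{j\ne l}M_{jl}^2\le2|\omega|^2$.
- A spherical 4-design is a finite subset of a sphere that reproduces the spherical average of every polynomial of degree at most four. For such a set,
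$$\omega^TS\omega=2|b|^2+\frac{2s\operatorname{tr}M^2-2(\operatorname{tr}M)^2}{s+2}\le2|\omega|^2.$$

Seymour and Zaslavsky [12] proved that, for each $s\ge2$, spherical 4-designs in $\mathbb R^s$ exist in every sufficiently large cardinality.

### 3.4. As Many Clusters as Points

Fix $s\ge2$ and $\lambda>2$. Let $\mathcal B$ be a family of subsets of $V$ with linearly independent indicator vectors. Call $\mathcal B$ *realizable* if there are data sets indexed by $V$ with rigid critical points whose profiles are arbitrarily close to the uniform distributions on the members of $\mathcal B$.

The *null space* $\mathcal N\subset\mathbb R^V$ of a family is the orthogonal complement of its indicators. An *information set* is a set $E\subset V$ for which the restriction $\mathcal N\to\mathbb R^E$ is bijective. Our aim is a realizable family with $\mathcal N=0$.

The next lemma places copies of a data set far apart and joins them by long, thin clusters.

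**Lemma 5.** *Let $\mathcal B$ be realizable on $V$, with null space $\mathcal N$ and pairwise disjoint information sets $E_1,\dots,E_N$. Let $Y\subset\mathbb R^s$ be finite, and let $Q^1,\dots,Q^N\subset Y$ be models with independent indicators and null space $\mathcal N'$. Then there is a realizable family on $V\times Y$ with null space $\mathcal N\otimes\mathcal N'$.*

**Proof.** Put $E=\bigcup_jE_j$, and write $Q_k=Q^j$ for $k\in E_j$. The new family consists of

$$B\times\{y\}\quad(B\in\mathcal B,\ y\in Y),\qquad\{k\}\times Q_k\quad(k\in E). \tag{8}$$

*Independence.* A function $f$ is orthogonal to the sets of the first kind exactly when every $f(\cdot,y)$ lies in $\mathcal N$. Orthogonality to the others then says that $\sum_{y\in Q^j}f(\cdot,y)$ vanishes on $E_j$, and hence everywhere. So the null space is $\mathcal N\otimes\mathcal N'$.

With $\kappa=\dim\mathcal N$, the number of sets in (8) is

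$$|Y|(|V|-\kappa)+N\kappa=|V||Y|-\dim(\mathcal N\otimes\mathcal N').$$

Their indicators are therefore independent.

*A rigid system.* Choose a data set $(x_k)$ realizing $\mathcal B$ so closely that this independence persists with its actual profiles in place of the indicators of $\mathcal B$. Write $x=(x',x'')\in\mathbb R^{s-1}\times\mathbb R$. After a small perturbation, the numbers $x_k''$ are distinct. After a rotation of $Y$, the vectors $y'$ are distinct, because $s\ge2$.

On $V\times Y$, start with the system consisting of $|Y|$ disjoint copies of this data set. Its normalizers $Z^0_{(k,y)}$ do not depend on $y$. For $k\in E$, add the block $\{k\}\times Q_k$ with points

$$(y',\,\sigma_ke^{\tau_k}y''),\qquad y\in Q_k.$$

These points form a model. Hence $D_k^0(\cdot,\tau)$ has a nondegenerate maximum with uniform profile, and its value is proportional to $(\sigma_ke^{\tau_k})^{-2/\lambda}$. Choose $\sigma_k>0$ to make this value 1 at $\tau=0$. The matrix in condition 2 of Lemma 4 is then $-(2/\lambda)I$. That lemma supplies a value of $\tau$ and a rigid critical point.

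*Passage to data.* Define

$$x^R_{k,y}=x_k+(Ry',h_{k,y}),\qquad h_{k,y}=\begin{cases}R^{1-s}\sigma_ke^{\tau_k}y'',&k\in E,\ y\in Q_k,\\ R^{-1/2},&\text{otherwise.}\end{cases}$$

For the clusters of copy $y$, use the translation by $-(Ry',0)$. The points of that copy converge to the $x_k$, and all other points tend to infinity.

For the new cluster $k$, use

$$T_k^Rx=\big(R^{-1}(x-x_k)',\;R^{s-1}(x-x_k)''\big).$$

This sends the points of $\{k\}\times Q_k$ to their prescribed positions. A point $(k,y)$ with $y\notin Q_k$ gets last coordinate $R^{s-3/2}$. A point $(l,y)$ with $l\ne k$ gets last coordinate $R^{s-1}(x_l''-x_k''+o(1))$. Both diverge.

All these maps have determinant one, so Lemma 3 applies. The errors in the profiles can be made arbitrarily small at each step. □

**Theorem 2.** *For each $s\ge2$ there is an integer $n_0(s)$ such that*

$$C(n,s,\lambda)=n\qquad\text{for all }n\ge n_0(s)\text{ and all }\lambda>2.$$

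*For each such $n$ and $\lambda$, there is a nonempty open set of data sets on which KLFCM has a fixed point with $n$ distinct clusters and spectral radius less than one.*

**Proof.** The upper bound is in Theorem 1. We construct the examples in four steps.

*Step 1: a null space of small relative dimension.* Let $Q$ be a cube or a spherical 4-design, with $m$ points. The family $\{Q\}$ is realizable by one cluster. Its null space $\mathcal N_1$ consists of the functions on $Q$ with sum zero.

Apply Lemma 5 repeatedly with $N=1$ and $Y=Q^1=Q$. For each $d$, this gives a realizable family on the $d$-fold product $V=Q\times\dots\times Q$, with null space $\mathcal N_d=\mathcal N_1^{\otimes d}$.

*Step 2: disjoint information sets.* The information sets are the bases of the matroid of evaluation functionals on $\mathcal N_d$. Edmonds' theorem [13] says that a matroid on $V$ with rank function $r$ has $N$ disjoint bases exactly when

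$$|V\setminus A|\ge N\big(r(V)-r(A)\big)\qquad\text{for every }A\subset V.$$

Every product $\prod_{j=1}^d(Q\setminus\{w_j\})$ with $w_j\in Q$ is a basis, so it has at least $r(V)-r(A)$ elements outside $A$. Averaging over the $w_j$ gives

$$(1-1/m)^d\,|V\setminus A|\ge r(V)-r(A).$$

Thus $N$ disjoint information sets exist once $(1-1/m)^{-d}\ge N$.

*Step 3: removing the null space.* The indicators of $\{1,2\},\{1,3\},\{2,3\}$ form a basis of $\mathbb R^3$. Adding $\{3,4\}$ gives a basis of $\mathbb R^4$. For $t\in\{3,4\}$, the $s$-fold products of these pairs give $t^s$ subsets of $Y=\{1,\dots,t\}^s$ whose indicators form a basis of $\mathbb R^Y$. Each is an affine image of the cube, and so is a model.

Choose $d$ as in Step 2 for $N=t^s$, and apply Lemma 5 with these models. Since $\mathcal N'=0$, we obtain a rigid critical point with $m^dt^s$ clusters on $m^dt^s$ points.

*Step 4: all large $n$.* The cube with $t=4$ gives a size $n_1$ that is a power of two. A spherical 4-design of odd cardinality with $t=3$ gives an odd size $n_2$. Neither size depends on $\lambda$.

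Since $n_1$ and $n_2$ are coprime, every $n\ge n_0(s):=n_1n_2$ is a nonnegative integer combination of them. Translate the corresponding data sets far apart. Lemmas 1 and 3 give the required fixed point and its persistence under perturbation. □

### 3.5. Sample Sizes of Order $s^2$

The number $n_0(s)$ above is very large. By (5), the equality $C=n$ requires $n\ge s^2/\lambda$. We now show that, for fixed $\lambda>4$, linear growth already occurs at this order of sample size.

**Theorem 3.** *Let $s\ge2$ and $\lambda>2$. Put $K=1$ if $\lambda>4$, and $K=\lceil192(\lambda-2)^{-2}\log s\rceil$ otherwise. If $n\ge17Ks^2$, then*

$$C(n,s,\lambda)\ge\frac{n}{165K}.$$

**Proof.** *Step 1: an array of signs.* We start from the standard BCH construction of limited independence [14]. Choose a field $\mathbb F$ of order $2^h\in[s,2s)$ and distinct elements $\beta_1,\dots,\beta_s\in\mathbb F$. With $\operatorname{Tr}$ the trace to $\mathbb F_2$, form the list of vectors

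$$w_j=(-1)^{k_0+\operatorname{Tr}(k_1\beta_j+k_2\beta_j^3)},\qquad(k_0,k_1,k_2)\in\mathbb F_2\times\mathbb F^2.$$

Call $T\subset\{1,\dots,s\}$ a *relation* if $|T|$ is even and $\sum_{j\in T}\beta_j=\sum_{j\in T}\beta_j^3=0$. The product $w_T=\prod_{j\in T}w_j$ has mean 1 if $T$ is a relation, and mean 0 otherwise. Relations are closed under symmetric difference.

There is no relation of size two, since the $\beta_j$ are distinct. There is none of size four either: if four distinct elements $\alpha,\beta,\gamma,\delta$ sum to zero, their cubes sum to $(\alpha+\beta)(\alpha+\gamma)(\beta+\gamma)\ne0$.

Put $\eta=1$ if $\lambda>4$, and $\eta=(\lambda-2)/4$ otherwise. In both cases $2(1+\eta)<\lambda$. Choose $K$ sign vectors over which every product of six distinct coordinates has mean at most $\eta$ in absolute value. This is automatic if $\eta=1$. Otherwise, by Hoeffding's inequality, random sign vectors fail with probability at most $2\binom s6e^{-K\eta^2/2}<1$.

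Multiply the list coordinatewise by each of these $K$ vectors, and let $\Gamma$ be the combined list. Over $\Gamma$,

$$\mathbb E\,w_T=0\ \text{ unless }T\text{ is a relation},\qquad|\mathbb E\,w_T|\le\eta\ \text{ if }|T|=6. \tag{9}$$

*Step 2: the data and the blocks.* Let $V=\Gamma\times\{\pm1\}$, so that $|V|<16Ks^2$. Split $\{2,\dots,s\}$ as evenly as possible into sets $A$ and $A'$. To $(w,e)\in V$ assign the point

$$x^R=w+R^{-1}e\,\xi(w),$$

where $\xi_1=1$, $\xi_l=0$ for $l\in A'$, and

$$\xi_j(w)=\exp\Big(\sum_{l\in A'}\tau_{jl}w_jw_l\Big)\qquad(j\in A).$$

The two old blocks are $\{w_1=\pm1\}$, with affine maps that replace the first coordinate $x_1$ by $R(x_1\mp1)$. The new blocks are $B_{jl}=\{w_j=w_l\}$ for $(j,l)\in A\times A'$, with maps that replace $x_j$ by $R(x_j-x_l)$.

All these maps have determinant $R$, and the points outside each block tend to infinity. Inside a block, the limit point $z$ is $w$ with one entry replaced: the first by $e$, or the $j$th by $e\xi_j(w)$. For every $\tau$, this defines a limit of data sets, and its old blocks do not depend on $\tau$.

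*Step 3: the blocks are models at $\tau=0$.* Each block contains $|V|/2$ sign vectors. On an old block, (9) shows that every product of one to four distinct coordinates has mean zero. It is therefore a model, by the calculation for the cube.

On $B_{jl}$, the mean of $z_T$ is zero if $j\in T$, and otherwise equals $\mathbb E[w_T(1+w_jw_l)]$. For $1\le|T|\le4$, it vanishes unless $T\cup\{j,l\}$ is a relation of size six. In that case its absolute value is at most $\eta$. So the block has mean zero, covariance $I$ and vanishing third moments.

Each product of two distinct coordinates is correlated with at most one other such product, since two partners would give a relation of size two or four. The Gram matrix of these products thus has norm at most $1+\eta$. Consequently,

$$\omega^TS\omega\le2|b|^2+4(1+\eta)\sum_{t<u}M_{tu}^2\le2(1+\eta)|\omega|^2,$$

and the block is a model.

*Step 4: adding the new clusters.* The old system is rigid, with masses $|V|/2$, prototypes $(0,I)$ and normalizers $\frac12|V|\exp(-s/\lambda)$. For a new block,

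$$D_{jl}^0\big((0,I),\tau\big)=\mathbb E\Big[(1+w_jw_l)\exp\big\{(1-\xi_j^2)/\lambda\big\}\Big].$$

At $\tau=0$ these values equal 1, and by (9) their derivative matrix in $\tau$ is $-(2/\lambda)I$. The indicators of all the blocks are independent, because the functions $1$, $w_1$ and $w_jw_l$ are orthogonal. Lemmas 4 and 3 now give a data set of $|V|$ points with a rigid critical point having

$$2+\lfloor(s-1)^2/4\rfloor\ge s^2/5$$

clusters.

Take $N=\lfloor(n-s-1)/|V|\rfloor\ge1$ distant copies of this data set. At least $s+1$ points remain, and they can form one more distant cluster. Since

$$n<(N+1)|V|+s+1\le33NKs^2,$$

the number of clusters is at least $Ns^2/5\ge n/(165K)$. □

## 4. Examples

The following examples are worked out by hand.

**Example 1.** Take $s=2$, let $Q$ be a square, and stop at $d=2$ in Step 1 of Theorem 2. For every $\lambda>2$, this gives 16 points in the plane with $16-3^2=7$ stable clusters. By Remark 1, EM can hold at most five clusters on any 16 points in the plane.

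**Example 2.** The clusters added by Lemma 4 have small mass, but the equality $c=n$ does not always require this. For every $\lambda>3$, there are nine points in the plane with nine stable clusters whose mixing proportions are arbitrarily close to $1/9$.

We use the classical description of collinear triples on a cubic curve [15]. Put $x(\phi)=(\cos\phi,\sin\phi)/\sin3\phi$. Three such points span a triangle of area

$$2\left|\frac{\sin(\phi_1+\phi_2+\phi_3)\prod_{i<j}\sin(\phi_i-\phi_j)}{\prod_i\sin3\phi_i}\right|. \tag{10}$$

The number 7 has order nine modulo 27, and $1+7+7^3\equiv0\pmod{27}$. Take $\phi_k=7^k\pi/27$ modulo $\pi$, for $k\in\mathbb Z_9$. By (10), each triple $B_i=\{i,i+1,i+3\}$ is collinear, and its line contains no other data point.

The incidence matrix of the triples is circulant, with eigenvalues $1+\zeta+\zeta^3$ for $\zeta^9=1$. Such a sum could vanish only if $\zeta$ and $\zeta^3$ were the two primitive cube roots of unity, which is impossible. So the matrix is invertible.

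Replace $\phi_k$ by $\phi_k+\xi_k/R$. By (10), triangle $i$ has area

$$R^{-1}\kappa_i|\xi_i+\xi_{i+1}+\xi_{i+3}|+O(R^{-2}),\qquad\kappa_i>0.$$

Invertibility lets us choose $\xi$ so that all nine leading coefficients equal one. Stretching by $R$ perpendicular to each line gives a limit system of nine triangles of equal area.

A triangle has $\|S\|=3$, so it is a model for $\lambda>3$. Each point lies in three blocks. Masses $a_i=1$ and uniform profiles therefore form a rigid critical point, and Lemma 3 proves the claim.

**Example 3.** The Sonar data used in [7] have $n=208$ and $s=60$. By (5), a stable fixed point has at most five clusters for $\lambda=3$, and at most thirteen for $\lambda=10$.

## 5. Discussion

### 5.1. Main Results

For $s\ge2$ and $n\ge s+1$, Theorems 1–3, Remark 1 and (7) give the following.

| Fuzzifier | Sample size | $C(n,s,\lambda)$ |
|---|---|---|
| $\lambda\le2$ | any | $\lfloor n/(s+1)\rfloor$ |
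| any $\lambda$ | $n\le s^2/(4\lambda)$ | between $\lfloor n/(s+1)\rfloor$ and $2n/(s+1)$ |
| $\lambda>2$ | $n\ge17Ks^2$ | between $n/(165K)$ and $n$ |
| $\lambda>2$ | $n\ge n_0(s)$ | exactly $n$ |

Here $K$ is as in Theorem 3, so $K=1$ for $\lambda>4$.

### 5.2. Discussion of $\lambda$

Inequality (6) is a count of the same kind as Gibbs' phase rule. Each cluster uses one data point for its mass and one for every direction in which it would split. The diagonal block $2I_s$ of $S_i$ prevents firmness when $\lambda\le2$. Above 2, firm clusters exist, and Theorem 2 shows that they can overlap enough to use only one point each.

### 5.3. Discussion of the Coincident Solution

The spectral radius studied in [7] equals $\max(1,\|S\|/\lambda)$, with $S$ computed from the whole data set. That paper reports the value 1 for the Balance Scale data at every tested $\lambda\ge2$. Those data form the grid $\{1,\dots,5\}^4$, whose coordinates are independent and symmetric with kurtosis $1.7$, so $\|S\|=2$. Our building blocks have the same property. A set that resists splitting in this way can serve as one of many overlapping clusters in a larger data set.

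## 6. Conclusions

For every fuzzifier above two, in dimension at least two and for sufficiently large $n$, KLFCM can have exactly as many stable clusters as data points. For fixed $\lambda>4$, the maximum changes from order $n/s$ to order $n$ at sample sizes of order $s^2$.

These are extremal results. The data sets are highly anisotropic, they depend on $\lambda$, and many clusters in Theorems 2 and 3 have small mass. We make no claim about typical data or the size of the basins of attraction. We have not determined the best $n_0(s)$, whether the logarithm in Theorem 3 is necessary, or the value of $C(n,1,\lambda)$ for $\lambda>2$.
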